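# Stable Batch Learners on Weakly Mixing Data: Tight Rates for Regularized ERM and Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-to-batch conversion bounds the generalization error on mixing data by requiring stability of an auxiliary online learner instead of the batch learner. We ask what stability of the batch learner is worth under the same mixing condition, and answer this for two standard algorithms for convex Lipschitz losses. Regularized empirical risk minimization (ERM) has worst-case generalization error $\Theta(\log n/(\lambda n))$, against $O(1/(\lambda n))$ on i.i.d. data. Giving less weight to the most recent observations removes the logarithm. Gradient descent loses a polynomial factor: on smooth losses, its worst-case excess risk at the best stopping time is $\Theta(n^{-2/5})$, against $O(n^{-1/2})$ on i.i.d. data. The upper bounds are dimension-free. The lower bounds hold even when every observation is independent of the entire past up to two steps earlier.

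## 1 Introduction

A batch learner maps a training set to a hypothesis, and its generalization error is the gap between the test and training errors of that hypothesis. For convex Lipschitz losses in high dimension, this gap cannot be bounded uniformly over the hypothesis space [5, 14]. The usual explanation for why learning succeeds is stability: replacing one observation barely changes the output. On i.i.d. data, stability gives the optimal excess risk $O(n^{-1/2})$ for regularized ERM [4, 5] and for gradient descent on smooth losses [6].

Chatterjee, Mukherjee and Sethi [1] treat dependent data by moving the stability requirement to an online learner that exists only in the analysis. They show that regret-based bounds survive dependence almost unchanged. Their mixing coefficients, due to Agarwal and Duchi [2], compare a *single* future observation with the stationary law. Following [2], we call this *weak mixing*. Existing stability bounds for mixing data [7, 8] require the whole future to be nearly independent of the past.

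This leaves a natural question. If the batch learner is itself stable, does its i.i.d. guarantee survive weak mixing?

### 1.1 Main Results

Stability alone guarantees nothing (Remark 2), so the answer depends on the algorithm. Below, $\lambda$ is the regularization strength and $T$ is the step size times the number of iterations.

**Theorem (Informal).** *If the weak mixing coefficients are summable, regularized ERM has expected generalization error $O(\log n/(\lambda n))$, and this is tight. With linearly decreasing sample weights, the error is $O(1/(\lambda n))$.*

**Theorem (Informal).** *Under the same condition, let $\gamma=T/n$. The last iterate of gradient descent on $L$-smooth convex losses has expected generalization error*
$$O\big(\min\{\gamma^{1/2},\,(L\gamma^2)^{1/3},\,LT\gamma\}+\gamma\log n\big),$$
*and the minimum is also a worst-case lower bound.*

Algorithms with the same i.i.d. guarantee therefore separate. The table gives worst-case expected excess risks after optimal tuning. Every entry is $O(n^{-1/2})$ on i.i.d. data.

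| Learner | Weakly mixing data |
|---|---|
| Averaged one-pass online gradient descent (known, [2]) | $O(n^{-1/2})$ |
| Regularized ERM with decreasing weights | $O(n^{-1/2})$ |
| Regularized ERM | $\Theta(\sqrt{\log n/n})$ |
| Gradient descent, $L=1$ | $\Theta(n^{-2/5})$ |
| Gradient descent, $L\ge n^{1/3}$ | $\Theta(n^{-1/3})$ |

### 1.2 Overview of Proof Techniques

The i.i.d. proof swaps a training point with a fresh one. This fails under weak mixing, because two adjacent observations can each look fresh while their difference encodes the earlier sample.

For the upper bounds, we run the batch learner on a prefix of the sample and substitute the test error for the rest. This gives a stable online learner whose last iterate is the batch output. Mixing shows that the loss on the *last* observation is close to the test error in expectation. Optimality of the output then transfers this estimate to longer and longer suffixes. Exact optimality costs a logarithm. Gradient descent is only approximately optimal, and pays more.

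For the lower bounds, a convex penalty reads the encoded messages from the hypothesis and spares the observations they name. Test points pay the full penalty, but few training points push against it.

### 1.3 Organization

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves the upper bounds. Section 5 proves the lower bounds and derives the table. Section 6 lists open questions.

## 2 Related Works

Under weak mixing, [2] analyzes the averaged iterates of stable online algorithms. Fort, Juditsky and Liang [11] give recent results for stochastic mirror descent with dependent observations. The conversions of [1] and of Abélès, Clerico and Neu [3] apply to any batch learner. Their instantiations depend on its divergence from a prior, which has no dimension-free bound for our learners.

Under classical mixing, stability bounds appear in [7, 8], and sharp complexity-dependent bounds for square-loss ERM in [10]. Kontorovich, Sadigurschi and Stemmer [9] give positive and negative results for private learners, using a coefficient that conditions on both past and future.

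The best dimension-free rate we can extract from earlier arguments in our setting is $O(n^{-1/4})$. It comes from comparing the output with its population counterpart, as Amir, Livni and Srebro [12] do for i.i.d. data. Lemma 3 localizes that comparison to suffixes. Amir, Koren and Livni [13] show that gradient descent can overfit i.i.d. data on nonsmooth losses, where it is unstable. In our examples it retains its usual $O(T/n)$ stability.

We borrow several ideas. Theorem 1 combines the be-the-leader inequality [18] with the suffix comparison that Shamir and Zhang [15] used for the last iterate of SGD. Our decreasing weights are analogous to linearly decaying step sizes [17]. The harmonic coefficients in Theorem 3 follow Harvey et al. [16], and penalties indexed by subsets of the instance space go back to [5, 14].

## 3 Notation and Preliminaries

Norms are Euclidean, except that $\|\mu-\nu\|_1=2d_{\rm TV}(\mu,\nu)$. We write $H_m=\sum_{i\le m}1/i$.

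### 3.1 Mixing Processes

Let $Z_1,Z_2,\dots$ each have law $\mathcal D$, and let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. As in [1, 2], for $k\ge1$,
$$\beta(k)=\sup_t\ \mathbb E\,\big\|\Pr(Z_{t+k}\in\cdot\mid\mathcal F_t)-\mathcal D\big\|_1 .$$
The coefficient $\phi(k)\ge\beta(k)$ has an essential supremum in place of the expectation. We set
$$\beta(0)=2,\qquad B=\sum_{k=0}^{n-1}\beta(k).$$

### 3.2 Problem Setup

The hypothesis space $\mathcal H\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $R$. Each $\ell(\cdot,z)$ is convex and $G$-Lipschitz on $\mathbb R^d$. Define
$$F(h)=\mathbb E_{Z\sim\mathcal D}\,\ell(h,Z),\qquad c_t(h)=\ell(h,Z_t)-F(h).$$
An output $\hat h$ has generalization error $\mathrm{gen}=-\frac1n\sum_tc_t(\hat h)$ and excess risk $\mathrm{exc}=F(\hat h)-\min_{\mathcal H}F$.

**Regularized ERM.** Fix weights $p_t>0$ summing to one and a continuous $\lambda$-strongly convex function $\psi$. The output minimizes $\sum_tp_t\ell(h,Z_t)+\psi(h)$ over $\mathcal H$. Its generalization error is taken with the same weights, $\mathrm{gen}=-\sum_tp_tc_t(\hat h)$. The *uniform* weights are $p_t=1/n$, and the *tapered* weights are $p_t=\frac{2(n+1-t)}{n(n+1)}$.

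**Gradient descent.** Here each $\ell(\cdot,z)$ is also $L$-smooth, and $0<\eta\le1/L$. On an objective $f$, the iterates are $h^0=0$ and $h^{i+1}=\Pi_{\mathcal H}(h^i-\eta\nabla f(h^i))$. The learner applies this to the training error and returns $h^I$. We write $T=\eta I$.

We use three standard facts about convex $L$-smooth $f$ [19, Chapters 5 and 10]. The map $h\mapsto h-\eta\nabla f(h)$ is nonexpansive, and
$$f(h^i)-f(h^{i+1})\ge\frac{\|h^{i+1}-h^i\|^2}{2\eta},\qquad f(h^i)-\min_{\mathcal H}f\le\frac{R^2}{2\eta i}.\tag{1}$$

Since $\mathbb Ec_t(u)=0$ for fixed $u$,
$$\mathbb E\,\mathrm{exc}\le\mathbb E\,\mathrm{gen}+\begin{cases}\lambda R^2/2&\text{for ERM with }\psi=\frac\lambda2\|\cdot\|^2,\\ R^2/(2T)&\text{for gradient descent.}\end{cases}\tag{2}$$

### 3.3 The Online-to-Batch Framework

In the generalization game of [1], an online learner who knows $\mathcal D$ faces the costs $c_t$. Our online learners play point masses, so Wasserstein stability is a bound on the distance between consecutive hypotheses. The next lemma is the argument of [2, Lemma 1] applied to consecutive plays.

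**Lemma 1.** *Let $h_0$ be deterministic, let $h_j$ be $\mathcal F_j$-measurable, and suppose $\|h_j-h_{j-1}\|\le\kappa_j$ for constants $\kappa_j$. For $1\le j\le t$ and $0\le s\le t$,*
$$\big|\mathbb E[c_t(h_j)-c_t(h_{j-1})]\big|\le G\kappa_j\beta(t-j),\qquad |\mathbb Ec_t(h_s)|\le G\sum_{j=1}^s\kappa_j\beta(t-j).$$

*Proof.* The function $\ell(h_j,\cdot)-\ell(h_{j-1},\cdot)$ is determined by $\mathcal F_j$ and bounded by $G\kappa_j$. Conditioning on $\mathcal F_j$ gives the first claim. Summing over $j$ and using $\mathbb Ec_t(h_0)=0$ gives the second. ∎

*Remark 1.* In Theorems 1 and 2, identical marginals are used only through $\mathbb Ec_t(h_0)=0$. Without them, subtract $\ell(h_0,z)$ from the loss, which changes neither algorithm. The bounds then hold after adding the expected generalization error of the fixed hypothesis $h_0$.

## 4 Generalization Error Bounds for Mixing Processes

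**Theorem 1 (Regularized ERM).** *Let $r_j=p_j+\dots+p_n$. Then*
$$\mathbb E\,\mathrm{gen}\le\frac{8G^2}{\lambda}\sum_{1\le j\le t\le n}\frac{p_jp_t}{r_j}\,\beta(t-j).$$
*The bound is at most $32G^2B/(\lambda n)$ for tapered weights and at most $8G^2BH_n/(\lambda n)$ for uniform weights. If $n=2\tau m$ and $\beta(k)=0$ for $k\ge2\tau$, uniform weights give at most $16G^2(1+\log m)/(\lambda m)$.*

For gradient descent, define
$$\Gamma(\gamma)=\min\{\gamma^{1/2},\ (L\gamma^2)^{1/3},\ LT\gamma\}.$$

**Theorem 2 (Gradient descent).** *Let $n\ge2$ and $\gamma=BT/n$. For a universal constant $C$,*
$$\mathbb E\,\mathrm{gen}\le C\,G(G+R)\,\big(\Gamma(\gamma)+\gamma\log n\big).$$

*Proof of Theorem 1.* Put $J=F+\psi$, $r_{n+1}=0$ and $W_t=1-r_{t+1}/2\ge1/2$. For $0\le t\le n$, let $h_t$ minimize
$$\Phi_t=W_tJ+\sum_{s\le t}p_sc_s$$
over $\mathcal H$. Then $h_n=\hat h$ and $\mathrm{gen}=J(h_n)-\Phi_n(h_n)$.

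We first check stability. The point $h_t$ minimizes $\int\ell(\cdot,z)\,d\mu_t(z)+\psi$, where $\mu_t$ is the probability measure given by
$$W_t\mu_t=\sum_{s\le t}p_s\delta_{Z_s}+\tfrac12r_{t+1}\mathcal D.$$
Since $W_t(\mu_t-\mu_{t-1})=p_t(\delta_{Z_t}-\mathcal D/2-\mu_{t-1}/2)$, we have $\|\mu_t-\mu_{t-1}\|_1\le4p_t$. Adding the strong convexity inequalities at the two minimizers gives
$$\lambda\|h_t-h_{t-1}\|^2\le\int[\ell(h_{t-1},z)-\ell(h_t,z)]\,d(\mu_t-\mu_{t-1})\le4Gp_t\|h_t-h_{t-1}\|.$$
So Lemma 1 applies with $\kappa_t=4Gp_t/\lambda$.

Next, $\Phi_t-\Phi_{t-1}=p_t(c_t+J/2)$. For $0\le s<n$, the inequalities $\Phi_{t-1}(h_{t-1})\le\Phi_{t-1}(h_t)$ and $\Phi_n(h_n)\le\Phi_n(h_s)$ yield
$$\sum_{t>s}p_t(c_t+J/2)(h_t)\ \le\ \Phi_n(h_n)-\Phi_s(h_s)\ \le\ \sum_{t>s}p_t(c_t+J/2)(h_s).\tag{3}$$
Write $J_t=\mathbb EJ(h_t)$ and $\varepsilon_j=G\kappa_j\sum_{t\ge j}p_t\beta(t-j)$. Comparing the two ends of (3) and using Lemma 1,
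$$\sum_{t>s}p_tJ_t-r_{s+1}J_s\le2\sum_{j>s}\varepsilon_j.\tag{4}$$
We also have $\Phi_0=J/2$ and $\mathbb E\Phi_n(h_n)\le\mathbb E\Phi_n(h_0)=J_0$. Hence the left inequality of (3) at $s=0$ gives
$$\sum_{t\ge1}p_tJ_t\le2\,\mathbb E\Phi_n(h_n)-J_0+2\sum_j\varepsilon_j\le\mathbb E\Phi_n(h_n)+2\sum_j\varepsilon_j.\tag{5}$$

Multiply (4) by $1/r_{s+1}-1/r_s$, sum over $1\le s<n$, and add (5). For $1\le t<n$, the coefficient of $J_t$ is $p_t/r_t-(1-r_{t+1}/r_t)=0$. The coefficient of $J_n$ is $1$. Therefore
$$\mathbb E\,\mathrm{gen}=J_n-\mathbb E\Phi_n(h_n)\le2\sum_j\varepsilon_j/r_j,$$
which is the stated bound.

Tapered weights decrease and satisfy $p_j^2/r_j\le4/n^2$, so the double sum is at most $4B/n$. For uniform weights it equals $\frac1n\sum_{i\le n}\frac1i\sum_{k<i}\beta(k)\le BH_n/n$. In the last case of the theorem, the inner sum is at most $2\min\{i,2\tau\}$, and the total is at most $2(1+\log m)/m$. ∎

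Theorem 2 needs two lemmas. The first substitutes for exact optimality.

**Lemma 2.** *For convex $L$-smooth $f$ and every $u\in\mathcal H$,*
$$\langle\nabla f(h^I),\,h^I-u\rangle\le\frac{3R}{T}\|h^I-u\|.$$

*Proof.* By nonexpansiveness, the step lengths are nonincreasing. For $I\ge2$ and $j=\lfloor I/2\rfloor$, (1) then gives $(I-j)\|h^I-h^{I-1}\|^2\le R^2/j$. Thus $\|h^I-h^{I-1}\|\le3R/I$, which also holds for $I=1$.

Write $S(h)=h-\eta\nabla f(h)$. The projection inequality says $\langle S(h^{I-1})-h^I,h^I-u\rangle\ge0$. Hence
$$\eta\langle\nabla f(h^I),h^I-u\rangle\le\langle S(h^{I-1})-S(h^I),h^I-u\rangle\le\frac{3R}I\|h^I-u\|.\qquad∎$$

Now let $F_s=F+\frac1n\sum_{t\le s}c_t$. This is a mixture of losses, so it is convex and $L$-smooth. Let $h_s^i$ be the gradient descent iterates on $F_s$, and put $h_s=h_s^I$. Then $h_n$ is the batch output.

**Lemma 3.** *We have $\|h_t-h_{t-1}\|\le2GT/n$. Moreover, let $1\le k\le n$, $s=n-k$ and $x=k/B$. For every $\mathcal F_s$-measurable $u$ and all constants $|\alpha_t|\le1$,*
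$$\mathbb E\Big\|\frac1k\sum_{t>s}\alpha_t\nabla c_t(u)\Big\|^2\le\frac{4G^2}{x},\qquad\mathbb E\|h_n-h_s\|^2\le4G^2\gamma^2x.$$

*Proof.* For any $s<t$, nonexpansiveness and induction on the iterations give
$$\|h_t-h_s\|\le\frac\eta n\sum_{i<I}\Big\|\sum_{s<j\le t}\nabla c_j(h_s^i)\Big\|.\tag{6}$$
The first claim follows from $\|\nabla c_j\|\le2G$. For $s<t\le t'$, conditioning on $\mathcal F_t$ gives
$$|\mathbb E\langle\nabla c_t(u),\nabla c_{t'}(u)\rangle|\le2G^2\beta(t'-t).$$
Expanding the square proves the second claim. The third follows from (6), Minkowski's inequality and the second claim with $u=h_s^i$. ∎

*Proof of Theorem 2.* Let $\bar c_k=\frac1k\sum_{t>n-k}c_t$, so that $\mathrm{gen}=-\bar c_n(h_n)$. Lemmas 1 and 3 give
$$|\mathbb Ec_t(h_s)|\le2G^2\gamma\qquad(s\le t).\tag{7}$$
In particular $|\mathbb E\bar c_1(h_n)|\le2G^2\gamma$.

Fix $k'<k\le\min\{2k',n\}$, and put $s=n-k$, $x=k/B$ and $\Delta=\bar c_k-\bar c_{k'}$. Then
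$$\Delta=\frac1k\sum_{t>s}\alpha_tc_t=\frac1k\sum_{t>s}\alpha_t\ell(\cdot,Z_t),\qquad|\alpha_t|\le1,\quad\sum_t\alpha_t=0.$$
Write $\xi=\|h_n-h_s\|$. We bound $\delta=\Delta(h_s)-\Delta(h_n)$ in three ways, using Lemma 3 and Cauchy–Schwarz.

First, $\Delta$ is $G$-Lipschitz, so $\mathbb E\delta\le2G^2\gamma\sqrt x$.

Second, $\Delta$ is $L$-smooth, so $\delta\le\|\nabla\Delta(h_s)\|\xi+L\xi^2/2$. This gives $\mathbb E\delta\le4G^2\gamma+2G^2L\gamma^2x$.

Third, consider
$$\tilde F=F_n+\tfrac kn\Delta=F_s+\tfrac kn(\bar c_k+\Delta).$$
This function is convex because $1+\alpha_t\ge0$. Convexity and Lemma 2, applied to $F_s$ and to $F_n$, give
$$\tilde F(h_s)-\tilde F(h_n)\le\Big(\frac{3R}T+\frac kn\|\nabla(\bar c_k+\Delta)(h_s)\|\Big)\xi,\qquad F_n(h_n)-F_n(h_s)\le\frac{3R}T\xi.$$
The left sides add up to $k\delta/n$. Since $n/(kT)=1/(\gamma x)$, we get $\mathbb E\delta\le12GR/\sqrt x+8G^2\gamma$.

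Combining these bounds with (7),
$$\mathbb E[\bar c_{k'}(h_n)-\bar c_k(h_n)]\le12G(G+R)\Big(\gamma+\min\{\gamma\sqrt x,\ L\gamma^2x,\ x^{-1/2}\}\Big).$$
Sum this along the suffix lengths $1,2,4,\dots,n$. By geometric summation,
$$\sum\min\{\gamma\sqrt x,x^{-1/2}\}=O(\gamma^{1/2}),\qquad\sum\min\{L\gamma^2x,x^{-1/2}\}=O\big((L\gamma^2)^{1/3}\big),$$
and $\sum L\gamma^2x=O(L\gamma^2n/B)=O(LT\gamma)$. So the minima sum to $O(\Gamma(\gamma))$, and the remaining terms sum to $O(\gamma\log n)$. ∎

## 5 Lower Bounds and Applications

Throughout this section, $n=2\tau m$ for positive integers $\tau$ and $m$. Every process has identical marginals and satisfies $\phi(k)=0$ for $k\ge2\tau$, so $B\le4\tau$. Instance spaces are finite and carry the discrete metric. After adding a constant, the losses are therefore nonnegative and doubly Lipschitz, as [1] requires.

**Theorem 3 (Lower bound for ERM).** *Consider uniform weights, $\psi=\frac\lambda2\|\cdot\|^2$ and the unit ball. Each of the following holds for some process and some convex $2$-Lipschitz loss.*

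*(a) For all $\lambda\ge2/\sqrt m$, we have $\mathbb E\,\mathrm{gen}\ge H_m/(40\lambda m)$.*

*(b) With probability at least $1/2$, simultaneously for all $\lambda>0$, we have $\mathrm{exc}\ge\frac17\sqrt{H_m/m}$.*

**Theorem 4 (Lower bound for gradient descent).** *Let $L\ge1$, $1\le T\le m/6$ and $\gamma=T/m$, and let $\mathcal H$ be the ball of radius $3$. For a universal $c>0$, each of the following holds for some process and some convex, $4$-Lipschitz, $L$-smooth loss.*

*(a) Both $\mathbb E\,\mathrm{gen}$ and $\mathbb E\,\mathrm{exc}$ are at least $c\,\Gamma(\gamma)$.*

*(b) If $\tau=1$ and $T\le\sqrt n$, the process is strictly stationary and, with probability at least $1/5$, both $\mathrm{gen}$ and $\mathrm{exc}$ are at least $c\,\Gamma(\gamma)$.*

Theorem 3(a) matches Theorem 1 in $n$, $\lambda$ and $\tau$. Theorem 4(a) matches Theorem 2 whenever $\gamma\log n=O(\Gamma(\gamma))$. For fixed $\tau$, this includes the range $\log n\le T\le n/\log^3n$.

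### 5.1 Pair Processes

Let $\mathcal D$ be uniform on $\mathcal Z=\{\pm1\}\times[N]\times\{0,1\}^K$, with $N$ large. The components of $z=(\sigma,a,b)$ are its *sign*, *tag* and *pad*. Draw $U_j=(\sigma_j,a_j,b_j)$ independently from $\mathcal D$, and put
$$U_j'=(\pm\sigma_j,\ a_j,\ b_j\oplus\omega_j).$$
The choice of $\pm$ is deterministic, and is $+$ unless stated otherwise. The *message* $\omega_j$ may be any function of $(\sigma_i,a_i)_{i\le j}$. The process lists $U_1,U_1',U_2,U_2',\dots$, repeating each entry $\tau$ times. Messages after time $n$ are immaterial.

**Lemma 4.** *A pair process has marginals $\mathcal D$, and $\phi(k)=0$ for $k\ge2\tau$.*

*Proof.* Given the earlier pairs, $U_j\mapsto U_j'$ is a bijection of $\mathcal Z$. So each of $U_j$ and $U_j'$, taken alone, is uniform and independent of the earlier pairs. Observations at distance at least $2\tau$ lie in different pairs. ∎

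A *couple* is any set $\pi=\{(\sigma,a,b),(\sigma,a,b')\}$ with $b\ne b'$, and its message is $b\oplus b'$. When $K=N$, we read the message as a subset $M(\pi)\subseteq[N]$. Hypotheses lie in the space with orthonormal basis $e_0$, $(e_a)$, $(e_{a,b})$.

The tags $a_1,\dots,a_m$ are distinct with probability at least $1-m^2/N$, and we work on this event. All losses are bounded on $\mathcal H$ uniformly in $N$, so its complement contributes $o(1)$ to expectations as $N\to\infty$.

*Remark 2.* Take $\tau=1$ and messages $[N]\setminus\{a_1,\dots,a_{j-1}\}$. Consider the learner that returns the message $M$ of a uniformly random pair, with loss $\mathbf 1\{a\in M\}$. Replacing one observation changes its expected loss at any point by at most $2/n$. Yet its expected generalization error tends to $\frac12-\frac1n$ as $N\to\infty$.

### 5.2 Regularized ERM

*Proof of Theorem 3.* Signs play no role here, and we drop them. Let the $j$th message be $[N]\setminus\{a_1,\dots,a_{j-1}\}$. Define the *rank* of a couple as $j(\pi)=N+1-|M(\pi)|$, so that the $j$th sample couple $\pi_j$ has rank $j$. Put
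$$x_z=e_a+e_{a,b},\qquad v_\pi=e_{a,b}+e_{a,b'}-\tfrac12e_a.$$
For a parameter $0\le\alpha\le1/6$, let
$$\ell(h,z)=-\langle h,\alpha e_0+x_z\rangle+\max_Q\sum_{\pi\in Q}\frac{\langle h,v_\pi\rangle}{9\,(m+1-j(\pi))}.$$
Here $Q$ ranges over possibly empty sets of couples with distinct tags and distinct ranks at most $m$, all of whose messages contain the tag of $z$. The loss is convex. Couples with distinct tags have orthogonal vectors, so the Lipschitz constant is at most $\frac16+\sqrt2+\frac16(\sum_i i^{-2})^{1/2}<2$.

Define
$$y=\alpha e_0+\frac1m\sum_{j=1}^m\Big(\frac{x_{U_j}+x_{U_j'}}2-\frac{v_{\pi_j}}9\Big).$$
For each sample couple, $my$ has tag coordinate $19/18$ and two pad coordinates $7/18$. Hence $\langle y,v_{\pi_j}\rangle=1/(4m)$. Every other couple has $\langle y,v_\pi\rangle\le0$, because $7/18<19/36$.

At any positive multiple of $y$, the maximum for an observation from the $i$th pair is therefore attained at $Q=\{\pi_1,\dots,\pi_i\}$. The couple $\pi_j$ is used by exactly $m+1-j$ pairs. Averaging shows that $-y$ is a subgradient of the training error there. The optimality conditions on the unit ball then give
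$$\hat h=y/\lambda',\qquad\lambda'=\max\{\lambda,\|y\|\}\ge m^{-1/2}.$$

A test point with a new tag can use all $m$ sample couples. The maximum is always nonnegative, and $\|\mathbb E_{\mathcal D}x_z\|\le\sqrt{2/N}$. Thus, uniformly in $\lambda$ as $N\to\infty$,
$$F(\hat h)\ge\frac1{\lambda'}\Big(\frac{H_m}{36m}-\alpha^2\Big)-o(1).$$

For (a), take $\alpha=0$. Then $\|y\|\le2/\sqrt m$, so $\lambda'=\lambda$. The training error is at most $0$, by comparison with $h=0$, and the claim follows.

For (b), take $\alpha=\frac16\sqrt{H_m/m}$. Then $F(\hat h)\ge-o(1)$ for every $\lambda$, whereas $F(e_0)=-\alpha$. ∎

### 5.3 Gradient Descent

We use $e_0$ as a clock. It switches on a penalty just before the run ends, leaving the algorithm little time to react.

Fix $Y\in(0,1]$ and $q\in[0,1/2]$, and put $\Lambda=\min\{L,1/Y,1/(qTY)\}$, with $1/0=\infty$. Let $x_z\perp e_0$ satisfy $\|x_z\|\le2$ and $\mathbb E_{\mathcal D}x_z=0$. Let each $V_z$ be a finite set of unit vectors orthogonal to $e_0$. Define
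$$C_z=\{h:\langle h,e_0+v'\rangle\le1+7Y/8\ \text{ for all }v'\in V_z\},$$
$$\ell(h,z)=-\langle h,e_0/T+x_z\rangle+\min_u\Big\{\operatorname{dist}(u,C_z)+\frac\Lambda2\|h-u\|^2\Big\}.\tag{8}$$
The last term, the *penalty*, is a Moreau envelope. It is convex, $1$-Lipschitz and $\Lambda$-smooth [19, Chapter 6]. Within distance $1/\Lambda$ of $C_z$, it equals $\frac\Lambda2\operatorname{dist}(h,C_z)^2$ and has gradient $\Lambda(h-\Pi_{C_z}h)$. For $T\ge1$, the loss is thus $4$-Lipschitz and $L$-smooth.

**Lemma 5.** *Let $T\ge1$. Fix a sample, and suppose that $X=\frac Tn\sum_tx_{Z_t}$ has norm at most $2$. Suppose a unit vector $v\perp e_0$ satisfies $\langle X,v\rangle=Y$ and the following conditions, for all $z$, all $v'\in V_z$ and all $\rho\in[0,Y/16]$:*

*(i) $\langle X-\rho v,v'\rangle\le Y-\rho$;*

*(ii) if $v\notin V_z$, then $\langle X-\rho v,v'\rangle\le7Y/8$;*

*(iii) the set $\{z:v\in V_z\}$ has empirical measure $\hat q\le q$ and $\mathcal D$-measure at least $3/4$.*

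*Then gradient descent with loss (8) on the ball of radius $3$ satisfies*
$$\min\{\mathrm{gen},\mathrm{exc}\}\ge2^{-12}\min\{LY^2,\ Y,\ Y/(qT)\}.$$

*Proof.* Consider the points
$$h(\theta,\rho)=\theta(e_0+X)-\rho(e_0+v),\qquad0\le\theta\le1,\quad0\le\rho\le\theta Y/16.$$
They lie in the interior of the ball. By (ii), they belong to $C_z$ whenever $v\notin V_z$.

If $v\in V_z$, then by (i) the constraint indexed by $v$ is the most violated one. Its violation is
$$\epsilon=\theta(1+Y)-2\rho-1-7Y/8\le\theta Y/8-2\rho.$$
When $\epsilon>0$, the projection onto that half-space is $h(\theta,\rho+\epsilon/2)$. This point is still in the range above, so by (i) it lies in $C_z$ and is the projection onto $C_z$. Its distance is $\epsilon/\sqrt2\le1/\Lambda$. The penalty is therefore $\Lambda\epsilon_+^2/4$, with gradient $\frac12\Lambda\epsilon_+(e_0+v)$.

As long as the iterates remain in this range, they satisfy
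$$h^i=h(i/I,\rho_i),\qquad\rho_0=0,\qquad\rho_{i+1}=\rho_i+\tfrac12\eta\hat q\Lambda(\epsilon_i)_+.$$
Now $\epsilon_i>0$ requires $i/I>1-Y/8$, which holds for at most $IY/8$ indices $i<I$. Hence
$$\rho_i\le\frac{TY}8\cdot\frac{q\Lambda Y}{16}\le\frac Y{128}.$$
Also $\rho_i=0$ unless $i/I>7/8$. By induction, the iterates never leave the range.

At the end $\epsilon_I\ge Y/16$, so every $z$ with $v\in V_z$ pays the same penalty $g\ge2^{-10}\Lambda Y^2$. The linear terms contribute $(\|X\|^2-\rho_IY)/T\ge0$ to $\mathrm{gen}$. By (iii), $\mathrm{gen}\ge g/4$. Finally, $e_0$ lies in every $C_z$ and $\langle h^I,e_0\rangle\le1$, so $F(h^I)-F(e_0)\ge3g/4$. ∎

*Proof of Theorem 4.* Let
$$k^*=\min\big\{m,\ \max\{\gamma^{-1},(L\gamma^2)^{-2/3}\}\big\}.$$
Then $6\le\gamma^{-1}\le k^*\le\gamma^{-2}$. Let $k$ be the largest even integer at most $k^*/3$, so that $k\ge k^*/6$.

Both constructions below have $q=3k/(2m)\le1/2$ and $\gamma\sqrt{k/2}\le Y\le1$. Up to a universal constant, Lemma 5 then gives the lower bound
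$$\min\{L\gamma^2k^*,\ \gamma\sqrt{k^*},\ 1/\sqrt{k^*}\}\ge\Gamma(\gamma).$$
It remains to verify the hypotheses of that lemma. For a couple $\pi$, write $u_\pi=\sigma(e_{a,b}+e_{a,b'})$.

**(a)** For $j\le m-k$, let $U_j'=(-\sigma_j,a_j,b_j)$. The last $k$ pairs form a set $Q^*$ of couples with the common message $M=[N]\setminus\{a_1,\dots,a_{m-k}\}$.

Put $x_z=\sigma e_{a,b}$. Let $V_z$ consist of the vectors
$$v_Q=\frac1{\sqrt{2k}}\sum_{\pi\in Q}u_\pi,$$
where $Q$ is a set of $k$ couples with distinct tags, all of whose messages contain the tag of $z$. Take $v=v_{Q^*}$.

The first $m-k$ pairs cancel, so $X=Yv$ with $Y=\gamma\sqrt{k/2}$. This gives (i). If the tag of $z$ lies in $M$, then $v\in V_z$. Otherwise every eligible $Q$ is disjoint from $Q^*$. Each $\pi\in Q$ then has $\langle u_\pi,\sum_{\pi'\in Q^*}u_{\pi'}\rangle\le1$, so $\langle v_Q,v\rangle\le1/2$. This gives (ii), and also (iii) once $N\ge4m$. Letting $N$ grow proves (a).

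**(b)** A stationary process does not know where the sample ends, so the loss must locate the end itself. Index the pairs by $\mathbb Z$ and group them into consecutive blocks of $k$. The *partner* of a block is its translate backwards by $m-3k/2\ge k$ pairs. All pairs in a block carry the same message $(M,y)$, where

- $M$ is the set of tags absent from the $m$ pairs preceding the block;
- $y=\sum\sigma_je_{a_j}$, summed over the partner.

Choose $K$ large enough to encode these messages injectively by nonzero strings. Finally, shift time by an independent uniform element of $\{0,\dots,2k-1\}$. The resulting process is strictly stationary. The argument of Lemma 4 holds conditionally on the shift, so $\phi$ vanishes at all lags at least $2$.

Put $x_z=\sigma(e_a+e_{a,b})$. Let $V_z$ consist of the unit vectors
$$v_Q=\frac1{\sqrt{3k}}\Big(y+\sum_{\pi\in Q}u_\pi\Big).$$
Here $Q$ is a set of $k$ couples with distinct tags and a common message $(M,y)$. We require that $M$ contain the tag of $z$ and that $y$ have exactly $k$ nonzero coordinates, each $\pm1$.

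With probability at least $1/4$, the sample starts at a pair boundary and at most $k/2$ pairs follow its last complete block $Q^*$. For large $N$, with probability at least $1/5$, the tags of the sample and of the preceding $2m$ pairs are also distinct. On this event:

- the partner of $Q^*$ lies inside the sample;
- the partner of every earlier block has at most $k/2$ pairs in the sample;
- different blocks meeting the sample have different messages.

Take $v=v_{Q^*}$. The nonzero tag and pad coordinates of $X/\gamma$ have magnitudes $1$ and $1/2$, respectively. Thus
$$Y=\langle X,v\rangle=\frac{2k\gamma}{\sqrt{3k}}\le\frac23,\qquad\|X\|=\gamma\sqrt{3m/2}\le\sqrt3.$$

For $\rho\in[0,Y/16]$, put $w=(X-\rho v)/\gamma$. Relative to $X/\gamma$, the coordinates in the support of $v$ shrink in magnitude by $\zeta=\rho/(\gamma\sqrt{3k})\le1/24$. So $\langle w,u_\pi\rangle$ equals $1-2\zeta$ on $Q^*$, equals $1$ on the other sample couples, and is at most $1/2$ on all remaining couples. We bound $\Sigma_Q=\sqrt{3k}\,\langle w,v_Q\rangle$ in three cases.

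1. If $Q$ has the message of $Q^*$, its only sample couples belong to $Q^*$. Hence $\Sigma_Q\le\Sigma_{Q^*}=k(2-3\zeta)$.
2. If $Q$ has the message of an earlier block meeting the sample, then $\langle w,y\rangle\le k/2$. Hence $\Sigma_Q\le3k/2$.
3. Otherwise $Q$ contains at most $k/2$ sample couples. Hence $\Sigma_Q\le k+k/2+k/4=7k/4$.

Multiplying by $\gamma/\sqrt{3k}$, we find that $\langle X-\rho v,v_Q\rangle$ is at most $Y-\rho$ in the first case, and at most $7Y/8<Y-\rho$ in the others. A set of the first kind is eligible for $z$ exactly when $Q^*$ is. This proves (i) and (ii).

The set $Q^*$ is eligible for at most the last $3k/2$ sample pairs, and for a set of $\mathcal D$-measure at least $1-m/N$. This proves (iii). ∎

### 5.4 Optimally Tuned Rates

**Corollary 1.** *Let $n$ be even and $L\ge1$. Consider all problems with $G\le4$, $R\le6$ and $\beta(k)=0$ for $k\ge2$, and take $\psi=\frac\lambda2\|\cdot\|^2$. The infimum over tuning parameters of the worst-case expected excess risk is*

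- *$O(n^{-1/2})$ for tapered ERM;*
- *$\Theta(\sqrt{\log n/n})$ for uniformly weighted ERM;*
- *$\Theta\big(\min\{(L/n^2)^{1/5},\,n^{-1/3}\}\big)$ for gradient descent on $L$-smooth losses.*

*The upper bounds hold whenever $\sum_k\beta(k)<\infty$, with constants depending on this sum.*

*Proof.* For ERM, combine (2) with Theorem 1, taking $\lambda=n^{-1/2}$ and $\lambda=\sqrt{H_n/n}$ respectively. Theorem 3(b) is the matching lower bound for uniform weights.

For gradient descent, let $T^*=\max\{(n^2/L)^{1/5},n^{1/3}\}\le n^{2/5}$. At $T=T^*$ we have $\Gamma(T/n)=1/T^*$ and $(T/n)\log n=O(1/T^*)$. So (2) and Theorem 2 give the upper bound. For the lower bound, there are three ranges of $T$.

- If $T\le T^*$, the deterministic loss $-\langle h,e_0\rangle/\max\{T,1\}$ on the ball of radius $3$ has excess risk at least $2/T^*$.
- If $T^*<T\le m/6$, use Theorem 4(a) and the fact that $\Gamma(T/m)$ increases with $T$.
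- If $T>\max\{T^*,m/6\}$, use the construction of Theorem 4(a) with $k=1$. Remove $a_m$ from the message as well, and multiply $x_z$ by $m/(6T)$. Lemma 5 applies with $q=0$ and $Y=1/(6\sqrt2)$, and gives a constant lower bound. ∎

## 6 Discussion and Future Work

Under weak mixing, stability of an online learner and stability of a batch learner are not interchangeable. The first preserves regret-based guarantees. The second needs an additional property, and for our two algorithms that property is optimality on the training set. The accuracy of the optimization determines how much of the i.i.d. rate survives.

Several questions remain open. Our examples depend on $n$ and have very large dimension, and we do not know how small the dimension can be. The ERM example has identical marginals but is not stationary, so stationarity might remove its logarithm. The gradient descent examples target the last iterate and do not settle the rate of the averaged iterate. Finally, our upper bounds hold in expectation and do not reduce to the i.i.d. bounds as $\beta(1)\to0$. It would be interesting to describe that transition and to obtain high-probability versions.

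## References

[1] S. Chatterjee, M. Mukherjee, A. Sethi. Generalization bounds for dependent data using online-to-batch conversion. arXiv:2405.13666.

[2] A. Agarwal, J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inf. Theory*, 2013.

[3] B. Abélès, E. Clerico, G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. *ALT*, 2025.

[4] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[6] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

[7] M. Mohri, A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 2010.

[8] S. Fu, Y. Lei, Q. Cao, X. Tian, D. Tao. Sharper bounds for uniformly stable algorithms with stationary mixing process. *ICLR*, 2023.

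[9] A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704.

[10] I. Ziemann, S. Tu, G. Pappas, N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

[11] G. Fort, A. Juditsky, J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251.

[12] I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*, 2022.

[13] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[14] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[15] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

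[16] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[17] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[18] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[19] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
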